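# Hub-Guided Identify-Then-Exploit: The Trade-off between Best Arm Identification, Weak Regret and Strong Regret in Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$-armed stochastic dueling bandits whose only structure is a Condorcet winner. Wang and Ding (2026) asked whether one framework can be optimal for best-arm identification (BAI), weak regret and strong regret. We determine, for every preference matrix and up to logarithmic factors, which triples of these costs can be guaranteed together. Our policy receives three target costs and no information about the matrix. It meets the targets whenever some correct and consistent policy, even one designed for the matrix, meets them on that matrix and on the instances easier than it. As special cases, we obtain (1) the optimal weak regret as a function of the whole matrix; (2) the optimal strong regret at finite horizons; and (3) instances on which no policy is close to optimal for all three objectives. The bounds can be smaller than earlier ones by a factor of nearly $N$. These results use binary losses. For gap-weighted strong regret, we show that no policy is nearly optimal on every instance.

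## 1 Introduction

In a dueling bandit, a learner repeatedly picks two arms and observes the winner of a noisy comparison (Bengs et al., 2021). When one arm $a^\star$ beats all others, three costs are standard. BAI counts the duels needed to name $a^\star$. Weak regret counts the duels that omit $a^\star$. Strong regret counts the duels other than $(a^\star,a^\star)$. Wang and Ding (2026) serve all three with one identification routine and a different continuation for each. Their bounds are linear in $N$, but depend on the smallest gap between any two arms. This leaves the general question open: *on a given preference matrix, how small can the three costs be, separately and together?*

The question is hard because a suboptimal arm can be ruled out in two ways. It can lose to $a^\star$, which causes no weak regret but may take long. It can also lose to another suboptimal arm, which may be much faster, but that opponent has to be found and each such duel causes weak regret.

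Earlier work treats parts of this problem. Saad et al. (2024) observe that the optimal weak regret depends on the whole matrix, and their lower bound covers the case where other opponents are no stronger than $a^\star$. Komiyama et al. (2015) determine strong regret as the horizon tends to infinity. Saad et al. (2026) study BAI alone and search for an opponent of each arm separately.

We propose *Hub-Guided Identify-Then-Exploit* (HG-ITE) and prove matching lower bounds. A hub is an arm that beats many remaining arms, so the cost of finding it can be shared among them. Hubs lead to two explicit quantities, defined in Section 2. The first, $\mathcal W$, is the cost of narrowing the field to two arms. The second, $\mathcal H(\ell,\lambda)$, is the time needed to reach error $e^{-\ell}$ when a fraction $\lambda$ of that time may omit the winner.

**Table 1.** Optimal expected costs, up to powers of $\log(N/\Delta^\star)$, where $\Delta^\star$ is the smallest winner gap.

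| Objective | Guarantee |
|---|---|
| BAI with error $\delta$ | $\mathcal H(\log\frac1\delta,1)$ |
| Weak regret | $\min\{T,\mathcal W\}$ |
| Strong regret | $\min\{T,\mathcal H(\log T,1)\}$ |
| All three, for $0\le\beta\le\alpha\le1$ and $T\ge1/\delta$ | time $\mathcal H_1=\mathcal H(\log\frac1\delta,\alpha)$, strong regret $\mathcal H_2=\mathcal H(\log T,\beta)$, weak regret $\mathcal W+\alpha\mathcal H_1+\beta\mathcal H_2$ |

Our main result, Theorem 4, shows that the last row is the entire Pareto frontier once $T$ exceeds a polynomial in $N/\Delta^\star$. Related work is discussed in Appendix A, and the proofs follow it.

## 2 Problem Formulation

In each round the learner picks $(i,j)\in[N]^2$, and $i$ wins independently with probability $p_{i,j}=1-p_{j,i}\in(0,1)$. Let
$$\gamma_{ij}=\max\{p_{j,i}-\tfrac12,\,0\}$$
be the *margin* by which $i$ loses to $j$.

**Assumption 1.** Some arm $a^\star$ has $\Delta_i:=\gamma_{ia^\star}>0$ for all $i\ne a^\star$.

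Other arms may tie or form cycles. An *instance* $P$ also specifies a known set $A_0\ni a^\star$ of $n\ge2$ *contenders*. All $N$ arms can be played, and the usual problem is $A_0=[N]$.

Put $\Delta^\star=\min_{i\in A_0\setminus\{a^\star\}}\Delta_i$ and $L=\log(N/\Delta^\star)$. The notation $\tilde O$ hides a fixed power of $L$, and never a function of $\delta$ or $T$. In bounds, $c,C>0$ denote universal constants.

**Best-arm identification.** A policy reports an arm $\hat a$ at a stopping time $\tau$ and may keep playing afterwards. Its cost is $\mathbb E\tau$. Throughout, the error level satisfies $\delta\le1/10$.

**Regret minimization.** We use the binary losses of Chen and Frazier (2017) and Wang and Ding (2026). Among the first $T$ rounds, $R_T^{\rm weak}$ counts those without $a^\star$, and $R_T^{\rm str}$ counts those other than $(a^\star,a^\star)$.

**Complexity.** A *group* is a nonempty set $G\subseteq A_0\setminus\{a^\star\}$. Write $\Delta_G=\max_{i\in G}\Delta_i$. For $\gamma>0$ and an integer $d\ge1$, call $j\in[N]$ a $(\gamma,d)$-*hub* of $G$ if $\gamma_{ij}\ge\gamma$ for at least $d$ arms $i\in G$. For $\ell\ge1$, define
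$$E(G,\gamma,d)=\sum_{j\text{ hub}}\ \sum_{i\in G:\,\gamma_{ij}\ge\gamma}\gamma_{ij}^2,\qquad
S_\ell(G)=\inf_{\gamma,d}\left\{\frac{\ell}{\gamma^2}+\frac{|G|}{d\gamma^2}+\frac{N|G|}{d\,E(G,\gamma,d)}\right\}.$$
Division by zero gives $+\infty$. The three terms are costs per eliminated arm: confirming its loss, matching it with a known hub, and discovering the hub. For $\lambda\in[0,1]$, set
$$\mathcal H(\ell,\lambda)=\max_{G}\,|G|\min\left\{\frac{\ell}{\Delta_G^2},\frac{S_\ell(G)}{\lambda}\right\},\qquad
\mathcal W=\max_{|G|\ge2}\,|G|\min\left\{\frac1{\Delta_G^2},S_1(G)\right\},$$
with $\mathcal W=1$ if $n=2$. Singletons are excluded from $\mathcal W$ because the last two candidates can duel without weak regret.

**Optimality.** A policy that knows $P$ has no regret on $P$, so lower bounds must concern a class of instances. Write $Q\succeq P$, and call $Q$ *easier* than $P$, if $Q$ has at most $3N$ arms and there are

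- an injection $\phi$ from the nonwinner contenders of $Q$ to those of $P$, and
- an injection $\psi$ from the arms of $P$ to those of $Q$, taking winner to winner,

such that $\gamma^Q_{v,\psi(j)}\ge\gamma^P_{\phi(v),j}$ for all $v,j$. Thus rows and columns are renamed, some arms are ruled out for free, and every remaining loss is kept or enlarged. Hubs map to hubs, so
$$Q\succeq P\ \Longrightarrow\ \mathcal H_Q\le3\mathcal H_P,\quad \mathcal W_Q\le3\mathcal W_P,\quad L_Q\le2L_P.\tag{1}$$

Let $\mathcal N(P)$ consist of all instances with at most $3N$ arms and smallest winner gap at least $\Delta^\star/2$. A policy is *$\delta$-correct* if $\mathbb P(\hat a\ne a^\star)\le\delta$ throughout $\mathcal N(P)$. It is *$T$-consistent* if $\mathbb ER_T^{\rm str}\le\sqrt T$ throughout $\mathcal N(P)$.

**Example 1.** Let $A_0=[N]$ and let all winner gaps equal $\epsilon\le1/N$. Three nonwinners form a cycle with margin $1/4$, and one of them beats every nonwinner outside the cycle by $1/4$. All other pairs tie. Then $16\ell\le S_\ell(G)\le C(\ell+N/|G|)$, so
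$$\mathcal W=\Theta(N),\qquad \mathcal H(\ell,\lambda)=\Theta\big(N\ell\min\{\epsilon^{-2},\lambda^{-1}\}\big).$$

## 3 Hub-Guided Identification

Every test below uses fresh samples. Fix $z=\lceil C_0\log N\rceil$ for a large constant $C_0$.

### 3.1 Statistical Primitives

The test $\mathrm{Beats}(j,i,t,x)$ plays $t$ duels and succeeds if $j$ wins more than $t/2+\sqrt{tx/2}$ of them. By Hoeffding's inequality, it succeeds with probability at most $e^{-x}$ if $\gamma_{ij}=0$. It fails with probability at most $e^{-x}$ if $t\gamma_{ij}^2\ge2x$.

The test $\mathrm{Screen}(a,B,\ell)$ duels $a$ against each other contender in turn. It moves on once $a$ has won more than $t/2+\sqrt{t(\ell+\log(t(t+1)))/2}$ of their first $t$ duels. It passes if it finishes within $B$ rounds, and otherwise stops and fails.

Given $b\ge0$ and $\ell\ge1$, let $u^\star$ be the least power of two that is at least $16N^2$. Put
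$$\theta_u=\sqrt{\max\{\ell,u\}/b},\qquad U=\{u\in\{1,2,4,\dots,u^\star\}:\theta_u\le\tfrac12\}.$$
A *challenge* of $i$ by $j$ at scale $u\in U$ starts with $\lceil8z/\theta_u^2\rceil$ duels. It is a *miss* if the winning frequency of $j$ is below $1/2+3\theta_u/4$. Otherwise it runs $\mathrm{Beats}(j,i,\lceil16zb\rceil,\ell+z)$. Success is a *hit* and removes $i$. Failure is an *abort*.

### 3.2 Elimination by Hubs

An arm that scores a hit keeps playing for as long as it is productive.

**Algorithm 1: $\mathrm{Sweep}(A,J,b,\ell)$**

1. Set $X\leftarrow A$ and $m\leftarrow|A|$.
2. For each $u\in U$, repeat the following step $16mu|U|z$ times.
   - Draw $i\in X$ and $j\in J$ uniformly, and let $j$ challenge $i$ at scale $u$.
   - After a hit, for each $u'\in U$, let $j$ challenge uniformly drawn arms of $X$ at scale $u'$ until it misses $2u'z$ times in a row.
3. Return $X$. Return early if $X$ becomes empty or a challenge aborts.

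A sweep takes at most $C_1z^4mb$ rounds (Lemma 1). Put $K=C_1z^5$.

**Algorithm 2: $\mathrm{Narrow}(B,\ell)$**

1. Set $A\leftarrow A_0$.
2. While $|A|>2$, and at most $\lceil\log_2n\rceil$ times, set $b\leftarrow B/(K|A|)$, then $A\leftarrow\mathrm{Sweep}(A,A,b,\ell)$, then $A\leftarrow\mathrm{Sweep}(A,[N],b,\ell)$.
3. Return $A$.

**Algorithm 3: $\mathrm{Certify}_\lambda(a,B,\ell)$**

1. Set $X\leftarrow A_0\setminus\{a\}$.
2. While $X\neq\emptyset$, and at most $\lceil\log_2n\rceil$ times:
   - Set $b\leftarrow B/(K|X|)$.
   - Remove each $i\in X$ for which $\mathrm{Beats}(a,i,\lfloor Kb/z\rfloor,\ell+z)$ succeeds.
   - Set $X\leftarrow\mathrm{Sweep}(X,[N],\lambda b,\ell)$.
3. Accept if $X=\emptyset$.

### 3.3 Global Winner Identification

We maintain incumbents $a_k\in A_0\cup\{\perp\}$, starting from $a_0=\perp$. Put $B_k=n2^k$ and $\ell_k=5k$.

One external routine is used. Budgeted TreeAscent on $n$ arms, with parameters $g$ and $\varepsilon$, takes at most $Cng^{-2}(\log(1/\varepsilon)+1)$ rounds. If $g\le\Delta^\star$, it returns $a^\star$ with probability at least $1-\varepsilon$ (Wang and Ding, 2026, Theorem 5).

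**Algorithm 4: Epoch $k$ with parameter $\lambda$, which returns $a_k$**

1. If $a_{k-1}\ne\perp$ and $\mathrm{Screen}(a_{k-1},B_k,\ell_k)$ passes, return $a_{k-1}$.
2. For $h=1,\dots,k$, set $A\leftarrow\mathrm{Narrow}(B_h,\ell_k)$, and go to line 4 if $|A|\le2$.
3. Run budgeted TreeAscent on $A_0$ with $g=\min\{\frac12,\sqrt{k2^{-k}}\}$ and $\varepsilon=e^{-\ell_k}$. Return its output $a$ if $\mathrm{Screen}(a,B_k,\ell_k)$ passes, and $\perp$ otherwise.
4. If $A=\{i,j\}$ has two arms, run $\mathrm{Beats}(i,j,B_k,\ell_k)$ and $\mathrm{Beats}(j,i,B_k,\ell_k)$, and remove any beaten arm. Then set $A\leftarrow\mathrm{Sweep}(A,[N],\lambda B_k/K,\ell_k)$.
5. Return the element of $A$ if $|A|=1$, and $\perp$ otherwise.

**Algorithm 5: $\mathrm{Identify}_\lambda(\ell)$**

For successive $k\ge\max\{1,\lceil\log_2\ell\rceil\}$:

1. Run those of epochs $1,\dots,k$ that have not yet been run.
2. If $a_k\ne\perp$, run $\mathrm{Screen}(a_k,B_k,\ell)$ and $\mathrm{Certify}_\lambda(a_k,B_k,\ell)$. Return $a_k$ if either succeeds.

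**Theorem 1 (Hub-guided identification).** $\mathrm{Identify}_\lambda(\ell)$ returns $a^\star$ with probability at least $1-e^{-\ell}$. Its expected duration is at most $CL^6\mathcal H(\ell,\lambda)$, and its expected weak regret is at most $CL^7(\mathcal W+\lambda\mathcal H(\ell,\lambda))$.

## 4 Objective-Specific Exploitation

**Algorithm 6: HG-ITE$(\delta,\alpha,\beta)$, for $\alpha,\beta\in[0,1]$**

1. Report $\hat a=\mathrm{Identify}_\alpha(\log\frac1\delta)$.
2. Start a new sequence of epochs with parameter $\beta$, shared by all later calls.
3. For $r=1,2,\dots$, set $a\leftarrow\mathrm{Identify}_\beta(2^r)$ and play $(a,a)$ for $\lceil\exp(2^{r-1})\rceil$ rounds.

**Theorem 2 (Upper bounds).** On every instance, HG-ITE errs with probability at most $\delta$. For every $T\ge3$, with $\mathcal H_1=\mathcal H(\log\frac1\delta,\alpha)$ and $\mathcal H_2=\mathcal H(\log T,\beta)$,
$$\mathbb E\tau\le CL^6\mathcal H_1,\qquad
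\mathbb ER_T^{\rm str}\le CL^7(\mathcal H_1+\mathcal H_2),\qquad
\mathbb ER_T^{\rm weak}\le CL^7(\mathcal W+\alpha\mathcal H_1+\beta\mathcal H_2).$$

**Theorem 3 (Lower bounds).** Fix an instance $P$ with $n\ge3$, a number $\lambda\in(0,1]$, and a policy that may depend on $P$. All complexities below are those of $P$.

(a) For every $T\ge1$,
$$\sup_{Q\succeq P}\mathbb E_QR_T^{\rm weak}\ge c\min\Big\{T,\frac{\mathcal W}{\log^2N}\Big\},\qquad
\sup_{Q\succeq P}\mathbb E_QR_T^{\rm str}\ge c\min\Big\{T,\frac{\mathcal H(1,1)}{\log^2N}\Big\}.$$

(b) Let the policy be $\delta$-correct, put $\mathcal H=\mathcal H(\log\frac1\delta,\lambda)$, and let $\mathcal H\le T\le\infty$. Then some $Q\succeq P$ has
$$\mathbb E_Q\tau\ge c\mathcal H\qquad\text{or}\qquad\mathbb E_QR^{\rm weak}_{\tau\wedge T}\ge c\lambda\mathcal H/\log^2N.$$

(c) Let the policy be $T$-consistent with $T\ge400$, and put $\mathcal H=\mathcal H(\log T,\lambda)$. Then some $Q\succeq P$ has
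$$\mathbb E_QR_T^{\rm str}\ge c\mathcal H\qquad\text{or}\qquad\mathbb E_QR_T^{\rm weak}\ge c\lambda\mathcal H/\log^2N.$$

### 4.1 All Three Objectives: The Frontier

Given positive targets $M_{\rm id},M_{\rm weak},M_{\rm str}$, put
$$\lambda_1=\min\Big\{1,\frac{M_{\rm weak}}{M_{\rm id}}\Big\},\qquad\lambda_2=\min\Big\{1,\frac{M_{\rm weak}}{M_{\rm str}}\Big\},$$
$$D=\max\left\{\frac{\mathcal W}{M_{\rm weak}},\ \frac{\mathcal H(\log\frac1\delta,\lambda_1)}{M_{\rm id}},\ \frac{\mathcal H(\log T,\lambda_2)}{M_{\rm str}}\right\}.$$
The factor by which a policy $\pi$ exceeds the targets is
$$\mathrm{Ratio}(\pi)=\sup_{Q\succeq P}\max\left\{\frac{\mathbb E_Q\tau}{M_{\rm id}},\ \frac{\mathbb E_QR_T^{\rm weak}}{M_{\rm weak}},\ \frac{\mathbb E_QR_T^{\rm str}}{M_{\rm str}}\right\}.$$

**Theorem 4 (The three-way trade-off).** Let $n\ge3$ and $T\ge\max\{1/\delta,\,C(N/\Delta^\star)^5\}$. Every $\delta$-correct, $T$-consistent policy has
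$$\mathrm{Ratio}(\pi)\ge cD/\log^2N.$$
HG-ITE with $\alpha=\max\{\lambda_1,\lambda_2\}$ and $\beta=\lambda_2$ is $\delta$-correct and $T$-consistent, and has
$$\mathrm{Ratio}(\text{HG-ITE})\le CL^7D.$$

The parameters $\alpha,\beta$ depend only on the targets. So if any such policy meets the targets, HG-ITE meets them within a factor $CL^9$ without knowing $P$.

**Remark.** Whether the objectives conflict depends on the matrix.

- Suppose $\Delta_i=\max_j\gamma_{ij}$ for every nonwinner $i$, as under strong stochastic transitivity. Then $S_\ell(G)\ge\ell/\Delta_G^2$ and $\mathcal H$ does not depend on $\lambda$. The choice $\alpha=\beta=0$ is nearly optimal for all three objectives at once.
- In Example 1, let $\ell=\log\frac1\delta\ge\epsilon^{-2}$. The separate optima are $\tilde\Theta(N\ell)$ for BAI and $\tilde\Theta(N)$ for total weak regret. By Theorem 3(b) with $\lambda=\epsilon^2$, every $\delta$-correct policy misses one of them by a factor $\tilde\Omega(\epsilon^{-2})$.

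### 4.2 Single Objectives

Theorems 2 and 3 also give the first three rows of Table 1. Take $\alpha=1$ for BAI, and $\alpha=\beta=0$ for weak regret. For strong regret, take $\alpha=\beta=1$ and $\delta=1/10$. Part (a) matches the last bound when $T$ is at most polynomial in $N/\Delta^\star$, and part (c) matches it for consistent policies beyond that.

To compare with earlier bounds, let $\gamma_{i,(s)}$ be the $s$-th largest margin by which $i$ loses, and put
$$f_i(\ell)=\min\Big\{\frac{\ell}{\Delta_i^2},\ \min_s\frac{\ell+N/s}{\gamma_{i,(s)}^2}\Big\}.$$

**Proposition 1.** $\mathcal H(\ell,1)\le C\log^2N\sum_{i\in A_0\setminus\{a^\star\}}f_i(\ell)$. The same bound holds for $\mathcal W$, with $\ell=1$ and the largest summand omitted.

**Remark.** The BAI bound of Saad et al. (2026) uses the same branch of $f_i$ for all arms. It holds with probability $1-\delta$, whereas ours is in expectation. Hubs can give much more than Proposition 1. In Example 1 with $\epsilon=1/N$, bounds based on winner gaps have order $N^3$, and bounds based on separate opponent searches have order at least $N^2$. For $1/\delta$ and $T$ polynomial in $N$, HG-ITE with $\alpha=\beta=1$ has all three costs $\tilde O(N)$.

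The policy also satisfies bounds free of $\log N$.

**Proposition 2.** For $T\ge16$, HG-ITE$(\delta,0,0)$ satisfies
$$\mathbb E\tau\le\frac{Cn}{(\Delta^\star)^2}\log\frac1{\delta\Delta^\star},\qquad
\mathbb ER_\infty^{\rm weak}\le\frac{Cn}{(\Delta^\star)^2}\log\frac1{\Delta^\star},$$
$$\mathbb ER_T^{\rm str}\le\frac{Cn}{(\Delta^\star)^2}\Big(\log T+\log\frac1{\Delta^\star}\log\log T\Big).$$

These are the BAI, weak-regret and anytime strong-regret bounds of Wang and Ding (2026), attained by a single policy. The winner gap replaces their global gap, and no bound on it is needed.

## 5 Gap-Weighted Extension

The gap-weighted losses of a duel are $\min\{\Delta_i,\Delta_j\}$ and $(\Delta_i+\Delta_j)/2$, with $\Delta_{a^\star}=0$. If all winner gaps equal $\Delta$, they lie within a factor two of $\Delta$ times the binary losses. The instances built for Theorem 3 then also have all winner gaps equal to $\Delta$, so our results transfer to this class. In particular, the optimal total weak regret is $\tilde\Theta(\Delta\mathcal W)$, however large the other margins are.

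With unequal winner gaps, the loss of a duel depends on the unknown winner. This prevents any analogue of Theorem 4.

**Proposition 3 (No uniformly best policy).** Consider gap-weighted strong regret. For every large $T$ and every policy, there is a six-arm instance on which the expected regret of that policy is at least $cT^{1/4}/\log^8T$ times that of one of two fixed policies. These are HG-ITE$(\frac1{10},1,1)$ and Versatile-DB (Saha and Gaillard, 2022).

## 6 Limitations and Future Work

The upper and lower bounds differ by as much as $L^9$, and the constants were chosen for the proofs. We have not tested the algorithms experimentally. All cost bounds are in expectation.

Optimality is over the class $\{Q\succeq P\}$. A policy can do better on $P$ itself if it gives up that guarantee on some easier instance. Gap-weighted weak regret with unequal winner gaps is not characterized here.

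## A Related Work

### A.1 Regret minimization

Chen and Frazier (2017) introduced Winner Stays, which inspired the rule that keeps a successful arm in Algorithm 1. Saad et al. (2024) give WR-TINF, whose bound uses winner gaps, and WR-EXP3-IX, which seeks a strong opponent for each incumbent. For gap-weighted strong regret, Komiyama et al. (2015) find the asymptotic constant. Versatile-DB has expected regret $O(\sum_{i\ne a^\star}\log T/\Delta_i)$ (Saha and Gaillard, 2022). Proposition 3 is in the spirit of the finite-time obstruction of Marinov et al. (2022) for feedback graphs.

### A.2 Pure exploration

Karnin (2016) separates finding a candidate from verifying it, as Algorithm 5 does. Maiti et al. (2024) halve the active set and obtain bounds in terms of winner gaps. Saad et al. (2026), the closest work on identification, isolate the trade-off between locating and confirming a loss. Their local lower bound preserves a sparsity level and a margin for each row. Our class also preserves which rows share an opponent. Gharat et al. (2026) study identification with additive arm costs, while our costs depend on the unknown winner.

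### A.3 Multiple objectives and borrowed tools

Bubeck et al. (2009) exhibit a conflict between identification and regret in ordinary bandits. From Wang and Ding (2026) we take the identify-then-exploit template, screening at increasing confidence, and doubly exponential self-play blocks.

Sampling across dyadic scales is Levin's work-investment strategy (see Goldreich, 2014). Allowing helpful changes to an instance follows the semirandom models of Feige and Kilian (2001). The lower bounds use change of measure (Kaufmann et al., 2016) and truncated runs on randomly renamed instances (Simchowitz et al., 2017).

## B Primitive Tests and Elimination Subroutines

Let $\bar\gamma$ be the largest margin in the rows of a group $G$. Taking $d=1$ for the upper bound gives $\ell/\bar\gamma^2\le S_\ell(G)\le3N^2\ell/\bar\gamma^2$. Also, $S_\ell$ increases with $\ell$ and $S_\ell/\ell$ decreases. Hence, for $1\le\ell\le\ell'$,
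$$n\ell\le\mathcal H(\ell,\lambda)\le\frac{n\ell}{(\Delta^\star)^2},\qquad
\frac n2\le\mathcal W\le\mathcal H(1,\lambda),\qquad
\frac\ell{\ell'}\le\frac{\mathcal H(\ell,\lambda)}{\mathcal H(\ell',\lambda)}\le\min\Big\{1,\frac{3N^2\ell}{\ell'}\Big\}.\tag{2}$$
Moreover, $\mathcal H$ is nonincreasing in $\lambda$. We take $C_0$ large enough that $|U|\le z$ and $2\lceil\log_2n\rceil\le z$, and that the union bounds below hold.

### B.1 Sweep

**Lemma 1.** $\mathrm{Sweep}(A,J,b,\ell)$ takes at most $C_1z^4mb$ rounds and removes $a^\star$ with probability at most $e^{-\ell-z}$. With probability at least $1-e^{-z/2}$, its output $X$ satisfies the following.

(i) If $J=[N]$, every group $G\subseteq X$ with $|G|\ge m/8$ has $S_\ell(G)\ge b/16$.

(ii) If $J=A\ni a^\star$, fewer than $m/8$ nonwinners in $X$ have $\Delta_i^2\ge64\ell/b$.

*Proof.* We may assume $m\ge1$.

**Cost and safety.** For $u\in U$ we have $b\ge4u$, so the first part of a challenge takes at most $9zb/u$ rounds. The first parts of the challenges that open the steps therefore cost $O(z^4mb)$.

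The other challenges split into $O(mz)$ runs, each ending at a hit, an abort, or $2u'z$ misses. Their first parts cost $O(z^2b)$ per run. There are at most $m$ Beats tests, each costing $O(zb)$. At most one of them tests for the removal of $a^\star$, which proves the safety claim.

**An ideal run.** Call a challenge *faulty* if it aborts, or if it misses although $\gamma_{ij}\ge\theta_u$. By Hoeffding's inequality, each of the following has probability at most $e^{-z}$:

- a miss when $\gamma_{ij}\ge\theta_u$;
- reaching the Beats test when $\gamma_{ij}<\theta_u/2$;
- failing that test when $\gamma_{ij}\ge\theta_u/2$, since then $16zb\gamma_{ij}^2\ge4z\ell\ge2(\ell+z)$.

There are $O(N^3z^2)$ challenges. So, except with probability $O(N^3z^2e^{-z})$, the sweep agrees with an ideal run that turns each faulty challenge into a hit. We analyze the ideal run.

**A potential.** For the current set $X$, define
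$$d_j(u)=|\{i\in X:\gamma_{ij}\ge\theta_u\}|,\qquad
D_j=\max\big(\{1\}\cup\{d_j(u):u\in U,\ d_j(u)\ge m/u\}\big),$$
$$\Phi_u=u\sum_{j\in J}d_j(u)D_j.$$
None of these increases when $X$ shrinks.

Suppose a step opens with a hit by $j$, and evaluate $D_j$ at the start of the step. We claim that the step removes at least $D_j/2$ arms with probability at least $1/2$. This is clear if $D_j=1$. Otherwise let $u'$ attain $D_j$. Until $D_j/2$ arms are gone, each challenge at scale $u'$ hits with probability at least $D_j/(2m)\ge1/(2u')$. The chance of $2u'z$ consecutive misses before then is at most $me^{-z}\le1/2$, which proves the claim.

A step at scale $u$ thus removes at least $\Phi_u/(4um|J|)$ arms in expectation. While $\Phi_u\ge m|J|/|U|$, this is at least $1/(4u|U|)$. Only $m$ arms can be removed, so from any state the expected number of such steps is at most $4mu|U|$.

By Markov's inequality, each block of $8mu|U|$ steps brings $\Phi_u$ below $m|J|/|U|$ with probability at least $1/2$. There are $2z$ blocks per scale. Hence, with probability at least $1-e^{-z/2}$, the real run ends with
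$$\sum_{u\in U}\Phi_u<m|J|.\tag{3}$$

**Proof of (i).** Suppose some $(\gamma,d)$ gives a value below $b/16$ in $S_\ell(G)$, and write $E=E(G,\gamma,d)$. Then
$$b\gamma^2>\ell,\qquad b\gamma^2>2m/d,\qquad bdE>2Nm.$$
For $\mu\in[\gamma,\frac12]$, let $u(\mu)$ be the largest power of two not exceeding $\min\{b\mu^2,u^\star\}$. Then $\theta_{u(\mu)}\le\mu$, so $u(\mu)\in U$.

If an entry counted in $E$ has $u(\gamma_{ij})=u^\star$, then $\Phi_{u^\star}\ge u^\star>mN$, contradicting (3). Otherwise every such entry has $u(\gamma_{ij})\ge b\gamma_{ij}^2/2$, and $u(\gamma)\ge b\gamma^2/2>m/d$. Every hub then has $D_j\ge d$. This gives $\sum_u\Phi_u\ge bdE/2>mN$, again contradicting (3).

**Proof of (ii).** If at least $m/8$ such arms remain, then $64\in U$ and $D_{a^\star}\ge d_{a^\star}(64)\ge m/8$. Hence $\Phi_{64}\ge m^2$, contradicting (3). ∎

### B.2 Narrow, Certify and Screen

Put $V(\ell)=C_2n(\Delta^\star)^{-2}(\ell+\log\frac1{\Delta^\star})$ for a large constant $C_2$.

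**Lemma 2.**

(a) $\mathrm{Narrow}(B,\ell)$ takes at most $B$ rounds and removes $a^\star$ with probability at most $e^{-\ell}$. If $B>512K\ell\mathcal W$, it returns at most two arms with probability at least $0.99$.

(b) $\mathrm{Certify}_\lambda(a,B,\ell)$ uses at most $B$ direct duels of $a$ and at most $\lambda B$ rounds of sweeps. It accepts $a\ne a^\star$ with probability at most $e^{-\ell}$. If $B>32K\mathcal H(\ell,\lambda)$, it accepts $a^\star$ with probability at least $0.99$.

(c) $\mathrm{Screen}(a,B,\ell)$ passes $a\ne a^\star$ with probability at most $e^{-\ell}$. It fails on $a^\star$ with probability at most $(V(\ell)/B)^3$.

*Proof.* In (a) and (b), the cost bounds follow from Lemma 1. The arm $a^\star$ faces at most $z$ sweeps and direct tests, each removing it with probability at most $e^{-\ell-z}$. This gives the error bounds. For the progress claims, with probability at least $0.99$ no Hoeffding guarantee of a direct test fails, all conclusions of Lemma 1 hold, and $a^\star$ is not removed. Assume this event.

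(a) Suppose an iteration starts with $m$ arms and ends with more than $\max\{2,m/2\}$. Let $G$ contain the surviving nonwinners with $\Delta_i^2<64\ell/b$.

By Lemma 1(ii), $|G|\ge2$ if $m\le8$, and $|G|>3m/8-1>m/4$ if $m>8$. In both cases $|G|\ge\max\{2,m/8\}$. Lemma 1(i) now gives $S_\ell(G)\ge b/16$. Therefore
$$\ell\mathcal W\ge\frac m8\cdot\frac b{64}=\frac B{512K},$$
a contradiction. So every iteration halves $A$ or ends the loop.

(b) Let $a=a^\star$. By (2), $b\ge1$, so $\lfloor Kb/z\rfloor\ge4zb$. The direct tests remove every arm with $\Delta_i^2\ge\ell/b$. Suppose a group $G$ containing more than half of $X$ survives an iteration. Then $\ell/\Delta_G^2>b$ and $S_\ell(G)/\lambda\ge b/16$. This gives $\mathcal H(\ell,\lambda)\ge B/(32K)$, a contradiction. So $|X|$ at least halves each time and reaches zero.

(c) A wrong arm passes its test against $a^\star$ with probability at most $\sum_te^{-\ell}/(t(t+1))=e^{-\ell}$.

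Now let $a=a^\star$ and $t_0=C(\Delta^\star)^{-2}(\ell+\log\frac1{\Delta^\star})$. For $t\ge t_0$, the threshold is at most $t/2+t\Delta^\star/2$. A test then lasts beyond $t$ with probability at most $e^{-t(\Delta^\star)^2/2}$, so its duration has third moment $O(t_0^3)$. By Minkowski's inequality, the uncapped total duration has third moment at most $V(\ell)^3$. Markov's inequality finishes the proof. ∎

## C Hub-Guided Identification and Exploitation

### C.1 The incumbents

Epoch $k$ takes $O(B_k)$ rounds. Its sweep in line 4 takes at most $\lambda B_k$ of them.

**Lemma 3.** Consider the infinite sequence of epochs.

(a) $\mathbb P(a_k\notin\{a^\star,\perp\})\le4^{-k-1}$.

(b) If $B_k\ge C\min\{L^6\mathcal H(1,\lambda),V(1)\}$, then $a_k=a^\star$ with probability at least $7/8$, conditionally on earlier epochs.

(c) Apart from the sweeps in line 4, the total expected weak regret is at most $C\min\{L^7\mathcal W,V(1)\}$.

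*Proof.* (a) Let $F_k$ be the event that epoch $k$ removes $a^\star$ or lets a wrong arm pass a screen. Its conditional probability is at most $(k+4)e^{-5k}\le4^{-k-1}$. Outside $F_k$, we have $a_k\in\{a^\star,\perp\}$.

(b) First suppose $B_k>512K\ell_k\mathcal H(1,\lambda)$. By (2), this holds once $B_k\ge CL^6\mathcal H(1,\lambda)$. By Lemma 2(a), line 3 is reached with probability at most $0.01$.

Suppose a nonwinner $i$ survives line 4 together with $a^\star$. Except with probability $e^{-\ell_k}+e^{-z/2}$, this implies
$$\ell_k/\Delta_i^2>B_k/2\qquad\text{and}\qquad S_{\ell_k}(\{i\})/\lambda\ge B_k/(16K).$$
These contradict the assumed size of $B_k$. Adding the probability of $F_k$ leaves a total failure probability below $1/8$.

Next choose $k_0$ with $B_{k_0}$ between $C'V(1)$ and $2C'V(1)$, for a large constant $C'$. Then $k_0=O(L)$. For $k\ge k_0$, the parameter $g$ in line 3 is at most $\Delta^\star$, and
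$$B_k(\Delta^\star)^2\ge2\ell_k,\qquad (V(\ell_k)/B_k)^3\le4^{k_0-k}.$$
The guarantees of TreeAscent, Beats and Screen give
$$\mathbb P(a_k\ne a^\star\mid\text{earlier epochs})\le2\cdot4^{k_0-k}.\tag{4}$$
This is at most $1/8$ for $k\ge k_0+2$.

(c) Line 1 causes weak regret only with a wrong incumbent. The Beats tests in line 4 do so only on $F_k$. Together they contribute $O(\sum_kB_k4^{-k})=O(n)$.

Lines 2 and 3 take $O(B_h)$ rounds, where $h$ is the last index tried. Each index with $B_h>512K\ell_k\mathcal W$ succeeds with probability at least $0.99$. Given that line 2 is reached, their expected cost is therefore $O(\min\{B_k,Kk\mathcal W\})$.

By (4) and Lemma 2(c), line 2 is reached with probability at most $\min\{1,9\cdot4^{k_0-k}\}$. Summing over $k$ gives $O(\min\{B_{k_0},Kk_0^2\mathcal W\})$. ∎

### C.2 Proof of Theorem 1

The error probability is at most $\sum_k4^{-k-1}\cdot2e^{-\ell}\le e^{-\ell}$, by Lemmas 2 and 3(a).

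Let $\kappa$ be the final index. Once $B_k\ge C\min\{L^6\mathcal H(\ell,\lambda),V(\ell)\}$, index $k$ succeeds with conditional probability at least $(7/8)^2>3/4$. The first budget is $O(n\ell)$, and budgets double. Hence
$$\mathbb EB_\kappa\le C\min\{L^6\mathcal H(\ell,\lambda),V(\ell)\}.\tag{5}$$
The duration is $O(B_\kappa)$. Weak regret has three sources:

1. The rounds covered by Lemma 3(c).
2. The sweeps in line 4 and in Certify, which take $O(\lambda B_\kappa)$ rounds.
3. The direct duels of a wrong $a_k$ in line 2 of Algorithm 5. Their expected number is at most $\sum_{k\ge\log_2\ell}2B_k4^{-k-1}\le n/\ell$.

Adding these proves the theorem. ∎

### C.3 Proofs of Theorem 2 and Proposition 2

The first stage is covered by Appendix C.2. In the second stage, the epochs do not use the outcomes of any test outside Algorithm 4. We may therefore imagine their whole sequence drawn in advance. The output and final index of each call then have the same marginal law as in a fresh call, so (5) applies to each.

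Call $r$ starts by time $T$ only if $2^r\le4\log T$. By (2),
$$\sum_{2^r\le4\log T}\mathcal H(2^r,\beta)\le C\log N\cdot\mathcal H(\log T,\beta).$$
Wrong self-play costs at most $\sum_re^{-2^r}\lceil e^{2^{r-1}}\rceil=O(1)$ in expectation. The first source of weak regret is paid once for the shared epochs. The third sums to $\sum_rn2^{-r}=n$. Summing (5) proves Theorem 2.

For Proposition 2, use the bounds involving $V$ in (5) and Lemma 3(c). The second source of weak regret vanishes because $\alpha=\beta=0$. ∎

## D Lower Bounds

We first split the large margins into those too sparse to match with their rows and those lying in hubs that are hard to find. We then hide both kinds by renaming rows and columns at random.

### D.1 The structure of a hard group

Fix a group $G$ of size $m$ and $0<b\le S_\ell(G)$. For $i\in G$ and $j\in[N]$, put
$$x_{ij}=\gamma_{ij}^2\,\mathbf 1\{\gamma_{ij}^2>4\ell/b\},\qquad d_{ij}=|\{i'\in G:\gamma_{i'j}\ge\gamma_{ij}\}|.$$
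Call $(i,j)$ *heavy* if $d_{ij}x_{ij}\ge4m/b$, and *light* otherwise. Let $h_j$ be the number of heavy entries in column $j$, and put
$$\rho=8(2+\log N)(1+\log_2N)/b.$$

**Lemma 4.** In each column, the light entries $x_{ij}$ sum to at most $\rho m$. Moreover, $\sum_{i,j}h_jx_{ij}\le\rho Nm$.

*Proof.* If the $r$-th largest entry of a column is light, it is below $4m/(br)$. So the light entries sum to at most $(4m/b)(1+\log m)$.

For a column with heavy entries, let $\bar d_j\ge h_j$ be the value of $d_{ij}$ at its smallest heavy entry. Fix a power of two $d\le m$, and consider the columns with $d\le\bar d_j<2d$. Put $\gamma^2=\max\{4\ell/b,\,2m/(bd)\}$.

Each of these columns is a $(\gamma,d)$-hub. Its contribution $E_j$ to $E=E(G,\gamma,d)$ includes all its heavy entries and is at least $4m/b$. Hence $\sum_ix_{ij}\le(2+\log m)E_j$.

At $(\gamma,d)$, the first two terms of $S_\ell(G)$ sum to at most $3b/4$. The third is therefore at least $b/4$, that is, $dE\le4Nm/b$. These columns contribute at most
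$$2d(2+\log m)E\le8(2+\log m)Nm/b$$
to $\sum_{i,j} h_jx_{ij}$. There are at most $1+\log_2m$ values of $d$. ∎

*Proof of Proposition 1.* Let $\Sigma$ be the relevant sum, let $G$ be a maximizing group, and put $b=\min\{\ell/\Delta_G^2,S_\ell(G)\}$. At least $m/2$ arms of $G$ appear in $\Sigma$, so at least $m/4$ have $f_i(\ell)\le\bar b:=4\Sigma/m$. We are done if $b\le4\bar b$.

Otherwise each of these arms attains $f_i$ at some $s$, with $\gamma_{i,(s)}^2>4\ell/b$ and $s\gamma_{i,(s)}^2\ge N/\bar b$. Lemma 4 gives
$$\frac{mN}{4\bar b}\le\sum_{i,j}x_{ij}\le2\rho Nm.$$
Hence $mb\le C\Sigma\log^2N$. ∎

### D.2 A random easier instance

Assume also that $g:=\Delta_G$ satisfies $g^2\le\ell/b$. Put
$$\theta=\min\Big\{\sqrt{4\ell/b},\ \max_{i\in G,\,j}\gamma_{ij}\Big\},$$
so that $g\le\theta<1/2$.

By Lemma 4, the set $G'=\{i\in G:\sum_jh_jx_{ij}\le2\rho N\}$ has more than $m/2$ elements. Put $s=\lfloor|G'|/2\rfloor+1$. Then $s\ge m/4$ and $|G'|-s+1\ge m/4$. Also $s\ge2$ if $m\ge2$.

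The new instance has $s+1$ contenders and $2N$ further arms, called *judges*. Fix a contender $w$ as the winner. Let $\phi$ be a uniform injection from the other contenders into $G'$. Independently, let $\psi$ be a uniform injection from $[N]\setminus\{a^\star\}$ into the judges. The margins are as follows.

- The arm $w$ beats every other arm by $g$.
- A contender $v\ne w$ loses to judge $\psi(j)$ by $\max\{\theta,\gamma_{\phi(v)j}\}$, and to each unused judge by $\theta$.
- All other pairs tie.

Every realization satisfies $Q\succeq P$. Write $\mathbb P_w$ for the law of a run, averaged over $\phi,\psi$.

A *judge duel* is a duel between a contender $v\ne w$ and a judge. Its *signal* is $x_{\phi(v)j}$ if the judge is $\psi(j)$, and zero if the judge is unused. Its squared margin equals the signal when that is positive, and $\theta^2$ otherwise. Let $I_v$ be the total signal of the judge duels of $v$.

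We use the following standard comparison. Suppose pairs $e$ carry weights $y_e\ge0$, and two matrices satisfy $\mathrm{kl}(q_e,q'_e)\le12y_e$ whenever $y_e\le Y$. Halt the run when a selected pair would take the total weight above $Y$, recording that pair but not its outcome. By the chain rule and Pinsker's inequality, the halted transcripts satisfy
$$\mathrm{KL}\le12Y,\qquad\mathrm{TV}\le\sqrt{6Y}.\tag{6}$$
In every application, the hypothesis follows from $\mathrm{kl}(p,q)\le\frac{16}3(p-q)^2$ for $q\in[\frac14,\frac34]$.

**Lemma 5 (Most rows receive little signal).** Let $\eta\le1/100$ and $0<t\le\eta^3s/\rho$. Any policy that makes at most $t$ judge duels, even one that knows $w$, satisfies
$$\frac1s\sum_{v\ne w}\mathbb P_w(I_v>2\eta)\le C\sqrt\eta.$$

*Proof.* We compare with matrices in which some margins are lowered to $\theta$, using their signals as weights. If a positive signal is at most $2\eta$, then $\theta\le1/4$, so (6) applies.

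**Heavy entries.** Condition on $\phi$. Let $\Lambda_v$ be the set of columns $j\neq a^\star$ for which $(\phi(v),j)$ is heavy. Let $Z_v$ be the total signal of all judge duels, by any contender, against $\psi(\Lambda_v)$. It bounds the heavy part of $I_v$.

Define a counter $X_v$ that increases by
$$\frac1N\sum_{j\in\Lambda_v}x_{\phi(v')j}$$
whenever a judge duel of any contender $v'$ is selected. Column $j$ lies in at most $h_j$ of the sets $\Lambda_v$, and $\phi(v')\in G'$. Hence $\sum_vX_v\le2\rho t$ on every run. The fraction of contenders with $X_v>\eta^2$ is therefore at most $2\eta$.

Let $\mathcal E_v$ be the event that $Z_v$ first exceeds $\eta$ in a round with $X_v\le\eta^2$. Lower all margins against $\psi(\Lambda_v)$ to $\theta$, but keep computing signals from the original instance. Given the other positions, the transcript is now independent of the positions $\psi(j)$ for $j\in\Lambda_v$. Each of these is uniform on at least $N$ judges.

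Thus the rounds with $X_v\le\eta^2$ contribute at most $\eta^2$ to $Z_v$ in expectation, and $\mathcal E_v$ has probability at most $\eta$. For fixed $\phi,\psi$, this event is determined by the transcript halted at weight $\eta$. So (6) gives $\mathbb P_w(\mathcal E_v)\le\eta+\sqrt{6\eta}$, and
$$\frac1s\sum_v\mathbb P_w(Z_v>\eta)\le3\eta+\sqrt{6\eta}.$$

**Light entries.** Put $q=t/(s\eta)$. At most a fraction $\eta$ of the contenders have more than $q$ judge duels. Let $\mathcal E'_v$ be the event that $I_v$ first exceeds $2\eta$ within the first $q$ judge duels of $v$, and that its light part exceeds $\eta$ at that moment.

Lower all margins of $v$ against judges to $\theta$. Given $\psi$ and the other values of $\phi$, the transcript is now independent of $\phi(v)$, which is uniform on at least $m/4$ rows. By Lemma 4, each judge duel of $v$ has expected light signal at most $4\rho$. So $\mathcal E'_v$ has probability at most $4\rho q/\eta\le4\eta$. By (6) at weight $2\eta$,
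$$\mathbb P_w(\mathcal E'_v)\le4\eta+\sqrt{12\eta}.$$

If $I_v>2\eta$, then $Z_v>\eta$, or $v$ has more than $q$ judge duels, or $\mathcal E'_v$ occurs. Adding the three bounds proves the lemma. ∎

From now on, $\eta$ is a sufficiently small universal constant. We use
$$\rho\ge1/b,\qquad s/\rho\ge c\,mb/\log^2N.$$

### D.3 Proof of Theorem 3(a)

Let $G$ attain $\mathcal W$, and take $\ell=1$ and $b=\mathcal W/m$. Then $s\ge2$. Choose the winner uniformly among the contenders, and run for $t=\min\{T,\lfloor\eta^3s/\rho\rfloor\}$ rounds.

If $t=0$, then $\mathcal W=O(\log^2N)$, and the expected regret of at least $1/3$ in the first round suffices. Assume $t\ge1$, and let $N_v$ count the rounds containing $v$.

Put $q=t$ if $s\le200$, and $q=100t/s$ otherwise. For distinct contenders $v,w$, cut the transcript when a pair is selected that takes $N_v$ or $N_w$ above $q$, before its outcome is seen. Let $\varepsilon_{vw}$ be the total variation distance between the cut transcripts under $\mathbb P_v$ and $\mathbb P_w$.

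Modify $\mathbb P_w$ by making both $v$ and $w$ tie with every arm. Give each duel involving $v$ or $w$ the weight $4/b$ plus its signal, if any. The observed duels have total weight at most
$$8q/b+I_v\le1600\eta^3+I_v\le\eta+I_v.$$
By (6), the modification changes the law of the cut transcript by at most $\mathbb P_w(I_v>2\eta)+\sqrt{18\eta}$ in total variation. Modifying $\mathbb P_v$ in the same way produces the same averaged law. By Lemma 5, the average of $\varepsilon_{vw}$ over pairs is $O(\sqrt\eta)\le1/10$.

If $s\le200$, nothing is cut, so $\mathbb E_vN_v\le\mathbb E_wN_v+t\varepsilon_{vw}$. Average over all $v,w$, with $\varepsilon_{vv}=0$, and use $\sum_vN_v\le2t$. The winner appears in at most
$$\frac{2t}{s+1}+\frac t{10}<0.8t$$
rounds on average.

If $s>200$, at most $s/50$ contenders have $N_v>q$. The event that $v$ triggers the cut is determined by the cut transcript. Therefore
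$$\mathbb P_v(N_v>q)\le\mathbb P_w(N_v>q)+\varepsilon_{vw}+\mathbb P_v(N_w>q).$$
The right side averages to at most $0.14$ over distinct pairs, and $q<t/2$.

In both cases the average weak regret is at least $t/5$, which proves the first bound.

For strong regret, if $\mathcal H(1,1)=\mathcal W$, use $R_T^{\rm str}\ge R_T^{\rm weak}$. Otherwise a singleton attains $\mathcal H(1,1)$. Repeat the argument with this group, $b=\mathcal H(1,1)$ and $s=1$, counting self-duels in place of $N_v$. The winner self-duels in at most $t/2+t/10$ rounds on average. If $t=0$, the first round has expected regret at least $1/2$. ∎

### D.4 Proof of Theorem 3(b) and (c)

(b) Put $\ell=\log\frac1\delta$, let $G$ attain $\mathcal H$, and take $b=\lambda\mathcal H/m$. Then $b\le S_\ell(G)$ and $g^2\le m\ell/\mathcal H\le\ell/b$. Fix the winner $w$, and suppose both alternatives in (b) fail on every realization.

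Terminate the policy before it exceeds $\eta\mathcal H$ rounds or $t=\eta^3s/\rho$ judge duels. Each judge duel causes weak regret, and $t\ge c'\eta^3\lambda\mathcal H/\log^2N$. If $c$ is small enough in terms of $\eta$, Markov's inequality shows that the policy reports $w$ before termination with probability at least $0.9-\eta$.

For a contender $v\ne w$, give weight $g^2$ to its duels with other contenders. Give weight $\theta^2$ plus the signal to its judge duels. Let $Y_v$ be the total weight. On every run,
$$\frac1s\sum_v(Y_v-I_v)\le\frac{2\eta\mathcal Hg^2+4\ell t/b}{s}\le9\eta\ell.$$
Combine this with Markov's inequality and Lemma 5. There are a realization $Q$ and a contender $v$ for which
$$\mathcal E=\{w\text{ is reported before termination, and }Y_v\le2\sqrt\eta\,\ell\}$$
has probability at least $0.9-O(\sqrt\eta)\ge3/4$.

Obtain $Q'$ from $Q$ by letting $v$ beat every arm by $g/2$. Then $Q'\in\mathcal N(P)$ has winner $v$, so $\mathbb P_{Q'}(\mathcal E)\le\delta$.

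A duel that $v$ lost by $\mu\ge g$ has divergence at most $\frac{16}3(\mu+g/2)^2\le12\mu^2$. A tied duel has divergence at most $12g^2$. By (6) and data processing,
$$24\sqrt\eta\,\ell\ge\mathrm{kl}\big(\mathbb P_Q(\mathcal E),\mathbb P_{Q'}(\mathcal E)\big)\ge\tfrac34\ell-\log2\ge0.4\,\ell.$$
This is false for small $\eta$.

(c) Build an identification algorithm as follows. Simulate $T$ rounds of the policy, replacing self-duels by internal fair coins, and report an arm with the most self-duels. Its duration is at most $R_T^{\rm str}$, and its weak regret is at most $R_T^{\rm weak}$.

An error implies $R_T^{\rm str}\ge T/2$. By consistency, the algorithm is $\delta$-correct with $\delta=2/\sqrt T\le1/10$. Apply (b) with infinite horizon, and use $\log\frac1\delta\ge\frac14\log T$ together with (2). ∎

## E The Frontier and the Gap-Weighted Extension

### E.1 Proof of Theorem 4

Let a $\delta$-correct, $T$-consistent policy have ratio $r$. By (2) and the condition on $T$, both $\mathcal W$ and $\mathcal H(\log\frac1\delta,\lambda_1)$ are at most $T$. Theorem 3(a) gives $rM_{\rm weak}\ge c\mathcal W/\log^2N$.

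On every $Q\succeq P$,
$$\mathbb E_QR^{\rm weak}_{\tau\wedge T}\le r\min\{M_{\rm weak},M_{\rm id}\}=r\lambda_1M_{\rm id}.$$
Either alternative of Theorem 3(b) therefore gives $rM_{\rm id}\ge c\mathcal H(\log\frac1\delta,\lambda_1)/\log^2N$.

Likewise $\mathbb E_QR_T^{\rm weak}\le r\lambda_2M_{\rm str}$, so Theorem 3(c) gives $rM_{\rm str}\ge c\mathcal H(\log T,\lambda_2)/\log^2N$. Together these yield $r\ge cD/\log^2N$.

For the upper bound, monotonicity and $T\ge1/\delta$ give
$$\mathcal H_1\le D\min\{M_{\rm id},M_{\rm str}\},\qquad \mathcal H_2\le DM_{\rm str}.$$
Hence $\mathcal W$, $\alpha\mathcal H_1$ and $\beta\mathcal H_2$ are all at most $DM_{\rm weak}$. Theorem 2 and (1) bound the ratio by $CL^7D$.

On $\mathcal N(P)$, Theorem 2 and (2) bound the expected strong regret by $CL^7N(\Delta^\star)^{-2}\log T$. This is at most $\sqrt T$ under the condition on $T$, which proves consistency. ∎

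### E.2 Proof of Proposition 3

Put $\epsilon=T^{-1/2}$ and $\gamma=\epsilon^{3/4}$. Define a matrix $P_0$ on six arms:

- arm 5 beats arms 1, 2 and 3 by $\gamma$, and arm 6 beats arm 4 by $\gamma$;
- arm 4 beats arm 5 by $1/4$, and arm 3 beats arm 6 by $1/4$;
- all other pairs tie.

For $v\in\{1,2,3,4\}$, obtain $P_v$ by letting $v$ beat by $\epsilon$ every arm that it does not already beat. All six arms are contenders.

In $P_1$ and $P_2$, all winner gaps equal $\epsilon$, and every nonwinner loses to some arm by at least $\gamma$. So $\mathcal H(\ell,1)=O(\ell\gamma^{-2})$. By Theorem 2, HG-ITE has gap-weighted regret $O(\epsilon^{-1/2}\log^8T)$ on these two instances. Versatile-DB has regret $O(\epsilon^{-1}\log T)$ on $P_3$ and $P_4$.

Halt the given policy after $t=\lfloor\eta\epsilon^{-2}\rfloor$ rounds, or after $q=\lfloor\eta\gamma^{-2}\rfloor$ rounds involving arm 5 or 6, whichever comes first. Each $P_v$ differs from $P_0$ by at most $2\gamma$ on pairs involving 5 or 6, and by at most $\epsilon$ elsewhere. The halted transcripts therefore have divergence $O(\eta)$, and total variation distance at most $1/10$.

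The following four events cover all outcomes, so one has probability at least $1/4$ under $P_0$.

1. The run lasts $t$ rounds and plays $(1,1)$ at most $t/2$ times.
2. The run lasts $t$ rounds and plays $(2,2)$ at most $t/2$ times.
3. Arm 6 appears in at least $q/2$ rounds.
4. Arm 5 appears in at least $q/2$ rounds.

If this is event $v$, it has probability at least $0.15$ under $P_v$. For $v\in\{1,2\}$, it forces regret at least $\epsilon t/4=\Omega(\epsilon^{-1})$. For $v\in\{3,4\}$, it forces regret at least $q/16=\Omega(\epsilon^{-3/2})$. In either case, the ratio to the corresponding upper bound is at least $c\epsilon^{-1/2}/\log^8T=cT^{1/4}/\log^8T$. ∎
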